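# Learning Regular Island Wrappers from Queries in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An island wrapper locates information in a document by means of delimiter languages. Its user marks the information but never the delimiters. Earlier work asks when restricted classes of such wrappers can be identified in the limit.

We prove that all island wrappers with regular delimiter languages can be learned exactly from membership and equivalence queries about marked documents. The running time is polynomial in the arity, the alphabet size, the counterexample length, and the size of deterministic automata that read the delimiters *outward*, away from the marked text. The hypotheses are polynomial-time programs and need not be wrappers. Delimiters may overlap arbitrarily, and the target may require exponentially large nondeterministic and multiplicity automata.

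If polynomial-size circuits cannot invert RSA, four natural variations of the problem have no polynomial-time learner: reading a single delimiter inward, withholding the marked positions, taking a union of two wrappers, and dropping membership queries.

## Motivation and Introduction

Someone who wants data from a web site can easily point at the relevant text, or say whether a proposed marking is right. Describing the surrounding syntax is much harder. Wrapper induction aims to construct the extraction program from the easy kinds of feedback alone.

For illustration, consider a table of names and addresses. A name may be followed by cells containing the word "new", and an address may be preceded by empty cells. Suitable delimiters to the right of a name and to the left of an address are

    R = </td>(<td>new</td>)*        L = (<td></td>)*<td>

An island wrapper (Thomas 1999) requires that the text between the two items consist of a string in $R$, a gap without any occurrence of $L$, and a string in $L$. The learner sees neither boundary of the gap. Moreover, enlarging $L$ admits more endings but fewer gaps.

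Grieser and Lange (2001) isolated this learning problem, together with two simpler ones that arise at the ends of a document. They asked under which circumstances these problems can be solved. For one of the simpler problems, they gave sufficient conditions for identification from positive examples. Related work treats wrappers with boundedly many delimiters (Grieser et al. 2000) and interactive identification in the limit (Grieser, Jantke, & Lange 2002). Efficient algorithms are known for several wrapper classes whose delimiters are single strings (Kushmerick 2000). Another approach infers one deterministic automaton for the entire extraction task (Carme et al. 2007).

We show that queries make the whole class of regular island wrappers learnable in polynomial time, with size measured by outward-reading automata and with programs as hypotheses (Theorem 3). Under a cryptographic assumption, we also show that four neighbouring problems are intractable (Theorem 10).

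The general algorithms for regular languages do not give this result. Their running time depends on the minimal deterministic automaton (Angluin 1987) or on the rank of the Hankel matrix (Bergadano & Varricchio 1996; Beimel et al. 2000), and both can be exponential here. Succinct formalisms such as nondeterministic automata and regular expressions are, under hardness assumptions, not efficiently learnable even with queries (Angluin & Kharitonov 1995; Attias et al. 2025).

Our starting point is that the relevant Hankel matrix is the entrywise product of a matrix of small rank and a matrix that records occurrences of delimiters. Each column can then be computed by a short nonlinear rule, provided that one hidden position is known. The learner tries every position and enlarges its table only after all of them have failed. It never finds out which position was right, but the failure of the right one guarantees progress.

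## Learning from Queries

Let $\Sigma$ be a finite alphabet and $\varepsilon$ the empty string. The positions of a string $u$ are $0,\dots,|u|$. We write $u[i{:}j]$ for the substring between positions $i$ and $j$, and $u[{:}i]$ and $u[j{:}]$ for prefixes and suffixes. A *forward* automaton is a complete deterministic finite automaton that reads from left to right. A *backward* automaton reads from right to left.

A *membership query* asks whether an object belongs to the target. An *equivalence query* submits a hypothesis, that is, a finite description which a fixed algorithm evaluates in time polynomial in the sizes of the description and the object. If the hypothesis is correct, learning ends. Otherwise, the learner receives an arbitrary misclassified object.

A learner runs in *polynomial time* if (i) and (ii) hold for every choice of counterexamples.

- (i) It eventually submits a correct hypothesis.
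- (ii) At every moment, the time used is polynomial in $|\Sigma|$, the size of the target, and the length $N$ of the longest counterexample received so far.

The learner is not told the size of the target.

**Theorem 1 (Angluin 1987)** *There is a polynomial-time learner that learns every language with a $k$-state forward automaton from membership and equivalence queries. Its hypotheses are automata, and it receives fewer than $k$ counterexamples.*

Reversing all strings gives the same result for backward automata.

## Island Wrappers

We use the model of Grieser and Lange (2001). For a language $I$, let
$$\mathrm{Av}(I)=\Sigma^+\setminus\Sigma^*I\Sigma^*$$
be the set of nonempty strings that avoid $I$. It is closed under taking nonempty substrings.

An *island wrapper* of arity $n$ is a tuple $W=(L_1,R_1,\dots,L_n,R_n)$ of languages. A *marked document* is a tuple $\langle u_0,v_1,u_1,\dots,v_n,u_n\rangle$ of strings, of which the $v_i$ are marked. It belongs to the set $E(W)$ of *examples* if (i) to (iii) hold.

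- (i) $u_0\in\Sigma^*L_1$ and $u_n\in R_n\Sigma^*$.
- (ii) $v_i\in\mathrm{Av}(R_i)$ for $1\le i\le n$.
- (iii) $u_i\in R_i\,\mathrm{Av}(L_{i+1})\,L_{i+1}$ for $1\le i<n$.

From a document $d$, the wrapper extracts the set $S_W(d)$ of all $\langle v_1,\dots,v_n\rangle$ such that $d=c\,u_0v_1\cdots v_nu_n\,c'$ for some example and some letters $c,c'$. Thus a correct hypothesis for $E(W)$ determines the extraction map $S_W$.

**Definition 1** *A wrapper has outward size at most $k$ if every $R_i$ has a forward automaton and every $L_i$ has a backward automaton, each with at most $k$ states.*

Every wrapper with regular delimiters has finite outward size. Automata for the languages in (iii) can be much larger.

**Proposition 2** *For every $m\ge1$, there are delimiter languages $R,L$ with automata as in Definition 1 for $k=m+3$ such that every nondeterministic automaton for $R\,\mathrm{Av}(L)\,L$ has at least $2^m$ states. The Hankel rank of this language is at least $2^m$ over every field.*

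*Proof.* Let $\Sigma=\{0,1\}$, $R=\{0\}$, and $L=1\Sigma^{m-1}1$. Fix $l\in L$. For $y,z\in\Sigma^m$, the string $0y\,zl$ belongs to the language iff $y$ and $z$ are disjoint as subsets of $\{1,\dots,m\}$. The corresponding submatrix is the $m$-th Kronecker power of the invertible matrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. The pairs in which $z$ is the complement of $y$ form a fooling set of size $2^m$. □

## Learning Island Wrappers

Positive examples alone cannot identify all regular wrappers. The choices $L_1=\{10^i1\mid i\le j\}$, $j\in\mathbb N$, give an infinite ascending chain of example sets whose union again comes from a regular wrapper, so the argument of Gold (1967) applies. Queries remove this obstacle.

**Theorem 3** *There is a deterministic learner that, given $\Sigma$ and $n$, learns $E(W)$ from membership and equivalence queries for every island wrapper $W$ of arity $n$ with regular delimiter languages. It runs in time polynomial in $|\Sigma|$, $n$, the outward size of $W$, and the length of the longest counterexample.*

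Equivalence queries can be replaced by random sampling (Angluin 1988). Hence the same class is PAC learnable in polynomial time with membership queries, under every distribution on marked documents of bounded length. The next three subsections prove Theorem 3.

### Reduction to one learning problem

The set $E(W)$ is a Cartesian product of $2n+1$ languages. The difficult factors have the form $K=R\,\mathrm{Av}(L)\,L$. We first determine what a single member of $K$ reveals.

**Lemma 4** *Let $u\in K=R\,\mathrm{Av}(L)\,L$. There are a prefix $r_0$ of $u$, a suffix $l_0$ of $u$, and a letter $c$ such that (i) and (ii) hold for every string $y$.*

- *(i) $y\in\Sigma^*L$ iff $r_0cy'\in K$ for some suffix $y'$ of $y$.*
- *(ii) $y\in R\Sigma^*$ iff $y'cl_0\in K$ for some prefix $y'$ of $y$.*

*Proof.* Take the shortest prefix $r_0$ in $R$, the shortest suffix $l_0$ in $L$, and a letter $c\in\mathrm{Av}(L)$. If $y'\in L$, then $r_0cy'\in K$. Conversely, let $r_0cy'=rxl$ with $r\in R$, $x\in\mathrm{Av}(L)$, and $l\in L$. No proper prefix of $r_0$ lies in $R$, so $|rx|\ge|r_0c|$. Hence $l$ is a suffix of $y'$. This proves (i), and (ii) is symmetric. □

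If $R$ is prefix-free and $L$ is suffix-free, then $R\Sigma^*$ and $\Sigma^*L$ determine $K$. In general they do not. In the introductory example, they contain no information about the optional cells. The following theorem handles the general case.

**Theorem 5** *Let $R$ have a forward automaton, and let $L$ and $I$ have backward automata, each with at most $k$ states. Assume $\varepsilon\notin I$. Then $K=R\,\mathrm{Av}(I)\,L$ can be learned in time polynomial in $|\Sigma|$, $k$, and $N$ from equivalence queries for $K$ and membership queries for $K$ and $I$. The learner is deterministic and knows none of the three automata. Its hypotheses ask no queries.*

*Proof of Theorem 3 from Theorem 5.* Submit the empty hypothesis. Unless it is correct, we obtain a member of $E(W)$. Varying one coordinate of this example gives membership queries for each factor.

It suffices to have a learner for each factor (cf. Caulfield & Seshia 2019). Run each learner until it asks an equivalence query, and submit the product of the hypotheses. Every counterexample has a coordinate that the corresponding hypothesis misclassifies. Find one by membership queries and resume that learner.

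Let $k$ be the outward size. Making accepting states absorbing gives $k$-state automata for $\Sigma^*L_i$ and $R_i\Sigma^*$. Suppose for the moment that membership queries for these languages are available. Then the factors are learned as follows.

- For $\Sigma^*L_1$ and $R_n\Sigma^*$, use Theorem 1.
- For $\mathrm{Av}(R_i)$, run Angluin's learner on $R_i\Sigma^*$ and turn its conjecture $J$ into the hypothesis $\mathrm{Av}(J)$. Every counterexample has a substring on which $J$ and $R_i\Sigma^*$ differ, and membership queries find it.
- For $R_i\,\mathrm{Av}(L_{i+1})\,L_{i+1}$, use Theorem 5 with $I=\Sigma^*L_{i+1}$. Here $\varepsilon\notin I$ because the factor is nonempty.

Each of these learners needs queries for just one of the languages $\Sigma^*L_i$, $R_i\Sigma^*$. Either that language is itself a factor, or Lemma 4 supplies the queries, given the right triple $(r_0,c,l_0)$.

The first example yields at most $(N+1)^2|\Sigma|$ candidate triples. Run one copy of the learner for each candidate, giving the copies one computation step in turn and passing on all their queries. The copy with the right triple reaches a correct hypothesis in polynomial time, unless another copy does so earlier. The other copies slow it down only by a polynomial factor. □

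### Structure of the remaining problem

Fix $R,L,I,K$ as in Theorem 5. We denote states of the automata for $R$, $L$, and $I$ by $a$, $b$, and $t$, respectively. The initial states are $a_0,b_0,t_0$. Reading $y$ leads to the states $a\cdot y$, $y\cdot b$, and $y\cdot t$. All linear algebra is over $\mathbb F_2$.

A *cut* of $(a,y,b)$ is a pair of positions $i<j$ of $y$ such that $a\cdot y[{:}i]$ and $y[j{:}]\cdot b$ are accepting and $y[i{:}j]\in\mathrm{Av}(I)$. Let $\gamma(a,y,b)$ be $1$ if there is no cut, and $0$ otherwise. Then
$$f(u)=\gamma(a_0,u,b_0)$$
is the characteristic function of the **complement** of $K$.

Define vectors of dimension at most $k^2$ by
$$\varphi(p)_{a,b}=[a_0\cdot p=a]\;\gamma(a_0,p,b),\qquad \psi(s)_{a,b}=[s\cdot b_0=b]\;\gamma(a,s,b_0),$$
where brackets denote truth values. Their inner product is
$$\langle\varphi(p),\psi(s)\rangle=\gamma(a_0,p,s\cdot b_0)\;\gamma(a_0\cdot p,s,b_0).$$

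The *tail* of $p$ is the shortest $z\in\mathrm{Av}(I)$ with $p\in Rz$, if there is one. The *head* of $s$ is the shortest $y\in\mathrm{Av}(I)$ with $s\in yL$, if there is one. Put $\chi(p,s)=0$ if both exist and $\mathrm{tail}(p)\,\mathrm{head}(s)\in\mathrm{Av}(I)$. Otherwise put $\chi(p,s)=1$.

**Lemma 6** *Assertions (i) and (ii) hold for all strings $p,s,y$ and all states $a$.*

- *(i) $f(ps)=\chi(p,s)\,\langle\varphi(p),\psi(s)\rangle$.*
- *(ii) If $l\in L$, then $\gamma(a,yl,b_0)=\gamma(a,y,l\cdot b_0)\,\gamma(a\cdot y,l,b_0)$. In particular, $f(pl)=\langle\varphi(p),\psi(l)\rangle$.*

*Proof.* The cuts of $(a_0,ps,b_0)$ with $j\le|p|$ are those of $(a_0,p,s\cdot b_0)$. The cuts with $i\ge|p|$ correspond to those of $(a_0\cdot p,s,b_0)$. A cut with $i<|p|<j$ exists iff $p\in Rz$ and $s\in yL$ for some nonempty $z,y$ with $zy\in\mathrm{Av}(I)$. In that case the tail and the head exist, and their concatenation is a substring of $zy$. So such a cut exists iff $\chi(p,s)=0$. This proves (i).

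For (ii), split the cuts of $(a,yl,b_0)$ in the same way. If $(i,j)$ is a cut with $i<|y|<j$, then $(i,|y|)$ is a cut as well, since $l\in L$. Cuts of the third kind can therefore be ignored. □

Next, we cover the entries with $\chi=1$ by few rectangles. For a state $t$, let $C_t$ be the set of strings that have a head with a possibly empty prefix $y$ such that $y\cdot t_0=t$. Say that $p$ *meets* $t$ if $p$ has no tail, or if its tail has a suffix $z$ such that $z\cdot t$ is accepting. In addition, let $C_\infty$ be the set of strings without a head, and let every $p$ meet $\infty$.

**Lemma 7** *Assertions (i) and (ii) hold.*

- *(i) If $p$ meets $t$, where $t=\infty$ is allowed, then $\chi(p,w)=1$ for all $w\in C_t$.*
- *(ii) If $s$ has a head and $\chi(p,s)=1$, then $p$ meets a state $t$ with $s\in C_t$.*

*Proof.* In (i), we may assume that the tail and the head exist. Their concatenation then contains a string $zy$ with $y\cdot t_0=t$ and $z\cdot t$ accepting. This string lies in $I$.

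In (ii), take $t=t_0$ if $p$ has no tail. Otherwise, $\mathrm{tail}(p)\,\mathrm{head}(s)$ contains a string in $I$, although neither part does. This string is $zy$ for a suffix $z$ of the tail and a prefix $y$ of the head. Take $t=y\cdot t_0$. □

Finally, we show that a few gaps can stand in for all others. A tuple of states $(a,b,a',b',t)$ is a *profile* of $x\in\mathrm{Av}(I)$ if
$$a\cdot x=a',\qquad x\cdot b=b',\qquad \gamma(a,x,b)=1,$$
and $xl\in C_t$ for all $l\in L$ with $l\cdot b_0=b$. A string may have several profiles, but there are at most $k^5$ in total.

**Lemma 8** *Let $x\in\mathrm{Av}(I)$, $l\in L$, and $f(pxl)=1$. Then $x$ has a profile $\pi$ such that $f(px'l)=1$ for every $x'\in\mathrm{Av}(I)$ with profile $\pi$.*

*Proof.* Put $a=a_0\cdot p$ and $b=l\cdot b_0$. By Lemma 6, every string $x'$ satisfies
$$f(px'l)=\chi(p,x'l)\;\gamma(a_0,p,x'\cdot b)\;\gamma(a,x',b)\;\gamma(a\cdot x',l,b_0).$$
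For $x'=x$, all four factors are $1$.

The head of $xl$ is the shortest nonempty prefix $x[{:}j]$ for which $x[j{:}]\cdot b$ is accepting. It exists, and it depends on $l$ only through $b$. By Lemma 7(ii), $p$ meets a state $t$ with $xl\in C_t$. Hence $\pi=(a,b,a\cdot x,x\cdot b,t)$ is a profile of $x$.

Let $x'$ have profile $\pi$. The first factor is $1$ by Lemma 7(i), and the third is $1$ by definition. The other two are the same as for $x$. □

### An algorithm for the remaining problem

The algorithm uses linear dependencies between columns, as the learners for multiplicity automata do. It traces an error back to a wrong rule with correct inputs, in the manner of Shapiro (1983).

**Data.** The learner keeps finite sets $X$, $Y$, and $Z$ of strings. Initially $X=Y=\emptyset$ and $Z=\{\varepsilon\}$. Its set of *columns* is
$$S=Z\cup XY.$$
We shall always have $X\subseteq\mathrm{Av}(I)$. The members of $Y$ are candidates for $L$ and may be wrong. The learner stores $f(w)$ for all $w\in S$. It also runs Angluin's learner for $I$, whose current conjecture we call $\hat I$.

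A *form for* a string $s$ is a set $\Lambda\subseteq\{w\in S\mid |w|\le|s|\}$. It is *right at* $p$ if
$$f(ps)=\sum_{w\in\Lambda}f(pw).$$
Each form comes with a list of *test strings* at which it is right. A fresh form is empty and has no test strings. To *correct* a form that is wrong at $p$, add $p$ to the list and find a form that is right on the whole list. This takes membership queries and the solution of a linear system. The correction is *impossible* if the system has no solution.

For every $s\in\Sigma S$, the learner keeps a *rule* with the following components:

- a *guess* $j\in\{1,\dots,|s|\}\cup\{\infty\}$;
- forms $\Lambda_0,\dots,\Lambda_{|s|}$ for $s$;
- if $j$ is finite, a form $M_x$ for the string $xl$ for each $x\in X$, where $l=s[j{:}]$.

The *true guess* is $|\mathrm{head}(s)|$, or $\infty$ if $s$ has no head. The learner does not know it.

**Hypothesis.** On input $u$, call $(p,w)$ *admissible* if $p$ is a prefix of $u$, $w\in S$, and $|pw|\le|u|$. The hypothesis computes a prediction $F(p,w)$ of $f(pw)$ for all admissible pairs, in order of increasing $|p|$. It accepts $u$ iff $F(u,\varepsilon)=0$.

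Put $F(\varepsilon,w)=f(w)$. For a letter $c$, the value $F(pc,w)$ is computed by the rule for $s=cw$. If its guess is $\infty$, set $e=0$ and go to (c). Otherwise, start at (a).

- (a) Let $g=p\,s[{:}j]$. Let $\sigma$ be the last position at which a substring of $g$ in $\hat I$ starts. Let $h$ be least with $g[\sigma{:}h]\in\hat I$, and put $e=\max(0,h-|p|)$. If there is no such substring, put $\sigma=-1$ and $e=0$.
- (b) For every $i$ with $\sigma<i<|p|$ and every $x\in X$ with $|x|\le|g|-i$, compute $\sum_{w\in M_x}F(p[{:}i],w)$. Call $i$ *cleared* if one of its sums is $1$. If some such $i$ is not cleared, return $0$.
- (c) Return $\sum_{w\in\Lambda_e}F(p,w)$.

All pairs used here are admissible. In (b), we have $i+|w|\le i+|xl|\le|ps|\le|u|$, and in (c), we have $|pw|\le|ps|$. Their first components are shorter than $pc$. Thus the hypothesis is well defined and can be evaluated in polynomial time without queries.

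**Treatment of a counterexample $u$.** The learner queries $f(pw)$ for all admissible pairs, and it queries $I$ on all substrings of these strings $pw$. If $\hat I$ is wrong on one of them, it gives this counterexample to Angluin's learner, updates $\hat I$, and submits the resulting hypothesis.

Otherwise, it chooses a wrongly predicted admissible pair with a shortest first component. Such a pair exists, since $(u,\varepsilon)$ is wrongly predicted. It has the form $(pc,w)$, since the stored values are correct. The rule for $s=cw$ has therefore returned a wrong value from correct inputs, and $\hat I$ agrees with $I$ on all substrings of $ps$. The learner performs the first applicable step.

1. If some $M_x$ was used in (b) at a string $p[{:}i]$ at which it is wrong, correct it there. If this is impossible, the guess *fails* with the proposal "add $l$ to $Y$".
2. If some position $i$ in (b) was not cleared, the guess fails with the proposal "add $g[i{:}]$ to $X$".
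3. Otherwise, $\Lambda_e$ is wrong at $p$. Correct it there. If this is impossible, the guess fails with the proposal "add $s$ to $Z$".

When a guess fails, its proposal is recorded, and the rule moves to its next guess with fresh forms. When **all** $|s|+1$ guesses of one rule have failed, the learner carries out all proposals of that rule. This ends a *phase*. Every phase starts with all rules at their first guess, with fresh forms and no recorded proposals. After each update, the learner submits its new hypothesis.

In Step 2, the string $g[i{:}]$ is nonempty and $i>\sigma$. It therefore lies in $\mathrm{Av}(I)$, even if the guess is false. So $X\subseteq\mathrm{Av}(I)$ is maintained. All proposed strings have length at most $N$.

**Progress.** For $\lambda\in\mathbb N$, let $P(\lambda)$ be the sum of the following numbers:

- the dimension of the span of $\{\psi(l)\mid l\in Y\cap L,\ |l|\le\lambda\}$;
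- the number of distinct profiles of strings $x\in X$ with $|x|\le\lambda$;
- for each $t$, including $\infty$, the dimension of the span of $\{\psi(w)\mid w\in Z\cap C_t,\ |w|\le\lambda\}$.

Then $P(\lambda)\le k^2+k^5+(k+1)k^2\le4k^5$. Moreover, $P(\lambda)$ is nondecreasing both in $\lambda$ and over time.

**Lemma 9** *The end of each phase increases $P(\lambda)$ for some $\lambda\le N$.*

*Proof.* Let the phase be ended by the rule for $s$. All its guesses have failed, including the true guess $j$. We show that the proposal of this guess increases $P$. Note that $l=s[j{:}]\in L$ if $j$ is finite.

*Failure in Step 1.* Suppose that $\psi(l)=\psi(l_1)+\dots+\psi(l_r)$, where the $l_\nu$ are distinct members of $Y\cap L$ of length at most $|l|$. By Lemma 6(ii), every string $q$ satisfies
$$f(qxl)=\langle\varphi(qx),\psi(l)\rangle=\sum_\nu f(qxl_\nu).$$
So $\{xl_1,\dots,xl_r\}\subseteq XY$ is a form for $xl$ that is right everywhere, and the correction would have been possible. Hence there is no such representation, and adding $l$ increases $P(|l|)$.

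*Failure in Step 2.* The rule wrongly returned $0$. With $x=g[i{:}]$, we thus have $f(p[{:}i]\,xl)=f(ps)=1$. Step 1 did not apply and $i$ was not cleared, so $f(p[{:}i]\,x'l)=0$ for all $x'\in X$ with $|x'|\le|x|$. By Lemma 8, $x$ has a profile that none of these strings has. Adding $x$ increases $P(|x|)$.

*Failure in Step 3.* Let $\Lambda_e$ be the form concerned. Put $t=\infty$ if $j=\infty$, and $t=s[{:}e]\cdot t_0$ otherwise. In the latter case $e\le j$. In both cases, therefore, $s\in C_t$.

We claim that every test string $p$ of $\Lambda_e$, including the last one, meets $t$. This is immediate if $j=\infty$ or if $p$ has no tail. Otherwise, consider the moment at which $p$ was added. Steps 1 and 2 did not apply. Hence, for each $i$ with $\sigma<i<|p|$, some $x\in X$ satisfies $p[{:}i]\,xl\notin K$. Since $x\in\mathrm{Av}(I)$ and $l\in L$, it follows that $p[{:}i]\notin R$.

The tail of $p$ consequently starts at a position at most $\sigma$. In particular, $\sigma\ge0$, and the occurrence $g[\sigma{:}h]\in I$ lies within $\mathrm{tail}(p)\,\mathrm{head}(s)$. It lies within neither part alone, so $\sigma<|p|<h$. Thus $p[\sigma{:}]$ is a suffix of the tail, and $p[\sigma{:}]\,s[{:}e]\in I$. This proves the claim.

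By Lemmas 6(i) and 7(i), we now have $f(pw)=\langle\varphi(p),\psi(w)\rangle$ for all test strings $p$ and all $w\in C_t$. If $\psi(s)$ were a sum of vectors $\psi(w)$ with $w\in Z\cap C_t$ and $|w|\le|s|$, the correction would have been possible. Hence adding $s$ increases $P(|s|)$. □

*Proof of Theorem 5.* By Lemma 9, at most $4k^5(N+1)$ phases have been completed at any moment. Each of them added at most $N+1$ strings, since the rule that ended it has $|s|\le N$. Therefore
$$|X|+|Y|+|Z|\le1+4k^5(N+1)^2,$$
and $S$ consists of polynomially many strings of length at most $2N$.

A phase has at most $|\Sigma||S|$ rules. Each rule has at most $2N+2$ guesses, and each guess has at most $|X|+2N+2$ forms. A form is successfully corrected at most $|S|$ times, because every correction lowers the dimension of its affine solution space.

Fewer than $k$ counterexamples go to Angluin's learner. Every other counterexample causes a successful correction or the failure of a guess. The number of counterexamples is thus polynomially bounded, and each is treated in polynomial time.

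It remains to prove termination when the counterexamples keep growing. Each phase is finite, since its rules, guesses, and numbers of forms are fixed when it starts. For $1\le r\le4k^5$, let $\lambda_r\in\mathbb N\cup\{\infty\}$ be the least $\lambda$ with $P(\lambda)\ge r$. No $\lambda_r$ ever increases, and by Lemma 9 each completed phase decreases one of them. So there are finitely many phases, and the learner eventually submits a hypothesis without a counterexample. □

This completes the proof of Theorem 3. The language type $T_3$ of Grieser and Lange also permits an empty gap. The same proof covers this variant: allow cuts with $i=j$ and an empty middle part, and omit the letter $c$ in Lemma 4.

### Variations that cannot be learned efficiently

We use two assumptions.

- (H1) There is no polynomial-time algorithm for the following task. It is given $m$, $k$, and labelled examples, from an arbitrary distribution on $\{0,1\}^m$, of a set $D\subseteq\{0,1\}^m$ with a $k$-state forward automaton. With probability at least $1/2$, it must output a circuit with error at most $1/4$.
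- (H2) There is a signature scheme with deterministic, stateless signing such that polynomial-size circuits with access to a signing oracle can sign a new message only with negligible probability.

Both hold if polynomial-size circuits can invert RSA only with negligible probability. For (H1), see Kearns and Valiant (1994). For (H2), see Rompel (1990) and Goldreich (2004). The idea of neutralizing queries by signatures is due to Angluin and Kharitonov (1995).

**Theorem 10** *Assume (H1) and (H2). Over a fixed alphabet of six letters, none of the following variations of the problem in Theorem 3 has a polynomial-time learner.*

- *(i) For any fixed arity, any one prescribed delimiter language is measured by an automaton that reads in the opposite direction.*
- *(ii) The arity is $1$ and the target is the map $S_W$. A query $d$ returns $S_W(d)$ without positions, and counterexamples are unmarked documents.*
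- *(iii) The target is $E(W_1)\cup E(W_2)$ for two wrappers of arity $2$.*
- *(iv) The arity is $1$ and there are no membership queries.*

*Proof.* Let $\Sigma=\{0,1,\mathtt a,\mathtt b,[\,,]\}$, and let $D$ be as in (H1). Generate signature keys with security parameter $m+k$.

Express the verification circuit by polynomially many clauses $Q_1,\dots,Q_q$. An assignment $y$ lists a message, a signature, and the values of all gates. It satisfies all clauses iff the signature is valid and the gate values are correct. Let $y(x)$ be the satisfying assignment obtained by signing $x$.

For $i\le q$, let $D_i$ consist of the assignments that violate $Q_i$. Let $D_{q+1}$ consist of the assignments whose message lies in $D$. For a block $\kappa\in\{\mathtt a,\mathtt{baa}0\}$, put
$$H=\bigcup_{i=1}^{q+1}\kappa^i\,[D_i],\qquad h_x=\kappa^{q+1}\,[y(x)].$$
The language $H$ has a forward automaton of polynomial size, which counts the blocks and then checks $D_i$. Obtain $H'$ from $H$ by keeping only the satisfying assignments in $D_{q+1}$. Two facts follow from the definitions.

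- (A) Every string in $H\setminus H'$ has the form $\kappa^jh$ with $j\ge1$ and $h\in H'$.
- (B) We have $h_x\in H$ iff $x\in D$, and no proper substring of $h_x$ lies in $H$.

For each of (i) to (iii), we give a target of polynomial size that does not change when $H$ is replaced by $H'$. We also give an instance, computed from $h_x$, whose label corresponds to the label of $x$.

*Case (i).* Let $\kappa=\mathtt a$, and let all delimiter languages except the prescribed one be $\{\mathtt b\}$. If the prescribed one is $L_i$, put $L_i=H$. By (A), $\Sigma^*H=\Sigma^*H'$ and $\mathrm{Av}(H)=\mathrm{Av}(H')$. All strings of $H$ end with a bracket, so $\mathrm{Av}(H)\,\mathtt a\subseteq\mathrm{Av}(H)$. Hence $\mathrm{Av}(H)H=\mathrm{Av}(H')H'$ as well.

For the instance, take $u_0=u_n=\mathtt b$, all other $u_j=\mathtt b0\mathtt b$, and all $v_j=0$. Then replace the last letter of $u_{i-1}$ by $h_x$. By (B), the result is an example iff $x\in D$.

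If the prescribed language is $R_i$, use the reversal $H^{\mathrm{rev}}$ and replace the first letter of $u_i$ by $h_x^{\mathrm{rev}}$. The same argument applies, since $\mathtt a\,\mathrm{Av}(\{\mathtt b\})\subseteq\mathrm{Av}(\{\mathtt b\})$.

*Case (ii).* Let $\kappa=\mathtt{baa}0$, $L_1=\{\mathtt b\}$, and
$$R_1=(\Sigma\setminus\{\mathtt a\})\cup\{\mathtt{aa}\}\cup\mathtt a0H.$$
Then $\mathrm{Av}(R_1)=\{\mathtt a\}$. So $S_W(d)=\{\langle\mathtt a\rangle\}$ if a string of $\mathtt{ba}R_1$ occurs in $d$ without touching either end, and $S_W(d)=\emptyset$ otherwise. The part of $\mathtt{ba}R_1$ that involves $H$ is $\kappa H$. By (A), each of its strings has a suffix in $\kappa H'$, so the target does not change. The instance is $d=0\kappa h_x0$. Every $\mathtt b$ in it is followed by $\mathtt{aa}0$, so (B) gives $S_W(d)\ne\emptyset$ iff $x\in D$.

*Case (iii).* Let $\kappa=\mathtt a$ and
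$$W_1=(\{\mathtt b\},\{\mathtt b\},\{\mathtt b\}\cup H^{\mathrm{rev}},\{\mathtt b\}),\qquad W_2=(\{\mathtt b\},\mathtt b\Sigma^*,\mathtt a^+,\{\mathtt b\}).$$
The two example sets differ only in the factor for $u_1$. Put $V=\mathrm{Av}(\{\mathtt b\}\cup H^{\mathrm{rev}})$ and $K_2=\mathtt b\Sigma^*\mathrm{Av}(\mathtt a^+)\,\mathtt a^+$. Since $\mathtt bVH^{\mathrm{rev}}\subseteq K_2$, the union of these two factors is $\mathtt bV\mathtt b\cup K_2$. It depends on $H$ only through $V$, which by (A) does not change. The instance $\langle\mathtt b,0,\mathtt b\,h_x^{\mathrm{rev}}\mathtt b,0,\mathtt b\rangle$ belongs to the target iff $x\notin D$.

*Simulation.* Suppose that one of these cases has a polynomial-time learner. Answer its equivalence queries by drawing fresh examples of $D$, converting them to instances, and returning a misclassified one. If none is misclassified, output the circuit that converts $x$ to an instance and predicts its label with the hypothesis.

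All counterexamples have polynomial length, so the run has polynomial length. Polynomially many draws per query ensure that a circuit with error above $1/4$ is output with probability at most $1/4$.

The other queries can be answered in polynomial time by testing substrings, or their reversals, for membership in $H'$. Such a test requires information about $D$ only for a message with a valid signature. If this message has been drawn before, its label is known. Otherwise, the learner has forged a signature, and we abort.

Until it produces its output, the simulation uses the secret key only to sign drawn messages. With the labelled sample built in, it is a polynomial-size attacker. By (H2), it aborts with negligible probability. It therefore succeeds with probability at least $1/2$ for all large parameters, contrary to (H1).

*Case (iv).* Take $L_1=\{\mathtt b\}$, $R_1=[D]$, and the instance $\langle\mathtt b,0,[x]\rangle$. The same simulation applies without signatures. □

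We have not optimized the polynomial in Theorem 3. We leave open whether a polynomial-time learner exists whose hypotheses are themselves island wrappers.
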